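# Resilient Output Consensus against Byzantine Attacks under the Weakest Graph Condition: A Two-Scalar Twin Layer Approach

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies leader-following output consensus of heterogeneous second-order multi-agent systems on a fixed digraph. An attacker controls a fixed set of edges drawn from a known family, which covers the $f$-total and $f$-local Byzantine models. No protocol can succeed if two admissible attacks together separate some followers from the leader. We prove that on every other digraph the problem is solved by a twin layer with two scalar states per follower and no message relays. The follower dynamics are time-invariant, locally Lipschitz and monotone in the received values. If the unattacked edges are noise-free, all followers converge exponentially from any initial state. Under bounded noise and a bounded leader rate, the ultimate estimation error is proportional to the noise, with a gain linear in the number of maximal attack sets. We also prove that time-invariant, locally Lipschitz, monotone rules that store and exchange only the estimate fail on some solvable network under 2-local attacks. Against a single Byzantine agent, such a rule tracks a bounded-rate leader to any prescribed accuracy on every solvable network.

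**Index Terms—** Byzantine attacks, cooperative control, graph connectivity, heterogeneous MASs, resilient control.

## I. Introduction

Leader-following consensus underlies formation flight, microgrid control and many other tasks of multi-agent systems (MASs). For heterogeneous agents it is usually solved in two stages. The followers first estimate the leader through the network, and then each steers its own plant to its estimate. A Byzantine agent [2], which may tell a different lie to each neighbor, corrupts the first stage.

The standard defense is to discard extreme values, as in Mean-Subsequence-Reduced (MSR) algorithms. In [3] and [4], their success was tied to graph robustness, which is much stronger than connectivity. A leader-following version was given in [5]. Gong *et al.* [1] placed an MSR estimator on a virtual twin layer (TL) above the cyber-physical layer (CPL), so that the attacked agents can also be brought to the leader. They require strong $(2f+1)$-robustness and add edges by a heuristic until it holds. Their aim of adding as few edges as possible raises the question of which topology a TL really needs.

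For transmitting a single message, the limit is known. It is $(2f+1)$-connectivity for $f$ faults [9], and a condition on pairs of fault sets for more general attackers [10], [11]. Iterative protocols have approached this limit through relays. In [6], a tradeoff between relay depth and graph condition was established for leaderless consensus, and the required depth can grow linearly with the network size. In [7] and [8], tight conditions were obtained for multi-hop MSR tracking of a constant leader and, with bounded error, of a moving leader. These protocols send values along many labeled paths and compute minimum covers of the paths at each step.

We show that, for leader following, the limit can be reached without any relay. The main contributions are as follows.

1. We construct a TL with two scalars per follower that tracks a moving leader whenever any protocol can, on every digraph and for every attack family (Theorems 1 and 3, Corollary 1). With noise-free unattacked edges the convergence is exponential. Under $f$-total attacks, a follower needs no knowledge of the topology beyond the labels of its in-neighbors. The price is message precision, quantified in Remark 2.
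2. We examine the classical format, in which the only state and message is the estimate and the rule is time-invariant, locally Lipschitz and monotone. It cannot reach the limit under 2-local attacks (Theorem 4). It does reach the limit, to any prescribed accuracy, for one Byzantine agent and a bounded-rate leader (Theorem 5).
3. With known tools, the new TL settles two design goals of [1]. Under $f$-total attacks, the least number of reliable edges needed by any protocol is found by a greedy algorithm of [14] (Theorem 2). A funnel controller of [15] then gives exponential output consensus with continuous inputs, despite bounded input attacks and unknown control directions (Theorem 6).

**Notations:** $x^+=\max\{x,0\}$, $\operatorname{sat}(x)=\min\{1,x^+\}$, and $\operatorname{clip}(x,\ell)$ is the projection of $x$ onto $[-\ell,\ell]$. The Euclidean norm is $\|\cdot\|$. Differential equations and inequalities hold almost everywhere.

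## II. Preliminaries

### A. Robust Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with leader $0$ and followers $\mathcal F=\{1,\dots,N\}$. An edge $(j,i)$ carries information from $j$ to $i$, and $\mathcal N_i$ is the in-neighbor set of $i$. A follower $i$ is *pinned* if $(0,i)\in\mathcal E$. The pinned and non-pinned followers form $\mathcal V_p$ and $\mathcal V_{np}$. For $Y\subseteq\mathcal F$, let $\partial Y$ be the set of edges entering $Y$ from outside, and let $\mathcal N(Y)$ be the set of their tails.

**Definition 1 (strong robustness).** $\mathcal G$ is strongly $k$-robust w.r.t. $\mathcal V_p$ if every nonempty $Y\subseteq\mathcal V_{np}$ contains a node with at least $k$ in-neighbors outside $Y$.

**Definition 2 ($\mathcal Z$-connectivity).** An *attack family* $\mathcal Z$ is a nonempty family of subsets of $\mathcal E$. The graph is *$\mathcal Z$-connected* if
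$$\partial Y\not\subseteq B\cup B'\quad\text{for all nonempty }Y\subseteq\mathcal F\text{ and all }B,B'\in\mathcal Z.$$

A set $\mathcal B\subseteq\mathcal F$ of Byzantine agents attacks all of its outgoing edges. The *$f$-total* family arises from the sets with $|\mathcal B|\le f$. The *$f$-local* family arises from the sets with $|\mathcal B\cap\mathcal N_i|\le f$ for all $i\in\mathcal F$. In both cases strong $(2f+1)$-robustness implies $\mathcal Z$-connectivity. Section V shows that the converse fails.

Call a nonempty set $Y\subseteq\mathcal V_{np}$ *deficient* if $|\mathcal N(Y)|\le 2f$. Definition 2 and the fan form of Menger's theorem give the following.

**Lemma 1.** For the $f$-total family, the following are equivalent:

1. $\mathcal G$ is $\mathcal Z$-connected.
2. There is no deficient set.
3. Each $i\in\mathcal V_{np}$ is reached from $\mathcal V_p$ by $2f+1$ paths that share only $i$.

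### B. Nonsmooth Analysis

We use the following standard facts.

**Lemma 2.** Let $W$ be the maximum of finitely many locally absolutely continuous functions. Then $W$ is locally absolutely continuous, and for almost every $t$ its derivative equals that of every function attaining the maximum. Moreover:

1. If $W(0)\le0$ and $\dot W\le LW$ whenever $W>0$, for a constant $L$, then $W\le0$ throughout.
2. If $\dot W\le-\kappa<0$ whenever $W>0$, then $W(t)\le0$ for $t\ge W(0)^+/\kappa$.

We also use Kamke's comparison principle [16, Ch. 3]. Suppose that $g$ is locally Lipschitz and each $g_i$ is nondecreasing in $x_j$ for $j\ne i$. If $g(\zeta)\ge0$ componentwise, then the solution of $\dot x=g(x)$ starting at $\zeta$ satisfies $x(t)\ge\zeta$. The same holds with both inequalities reversed.

## III. Problem Formulation

### A. System Model and Related Assumptions

As in [1], the followers and the leader obey
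$$\dot s_i=v_i,\qquad \dot v_i=\alpha_{s_i}s_i+\alpha_{v_i}v_i+\bar u_i,\qquad \dot s_0=v_0,\qquad \dot v_0=u_0. \tag{1}$$
The outputs are the positions, and each agent measures its own state. We take scalar positions; vector positions are treated coordinate by coordinate.

**Assumption 1.** The input $u_0$ is measurable and bounded. The followers do not know it.

The TL will provide each follower with an estimate $z_i$ of the single signal $r=s_0+v_0$.

### B. Byzantine Attack Model

*1) Edge Attacks:* Each follower has a twin, and the twins communicate over $\mathcal G$.

**Assumption 2.** There is a fixed unknown set $B\in\mathcal Z$ whose edges deliver arbitrary measurable signals. The other edges deliver what was sent, unless noise is explicitly allowed. The family $\mathcal Z$ is known.

Our proofs apply to each resulting trajectory, so the attacker may know the protocol and all states.

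*2) Node Attacks:* The input that reaches plant $i$ is $\bar u_i=m_i(t)u_i+\psi_i(t)$.

**Assumption 3.** The functions $m_i$ and $\psi_i$ are measurable and bounded. Each $m_i$ has a constant sign, and $|m_i|\ge\underline m>0$. The signs and bounds are unknown.

**Remark 1.** Following [1], the twin of a Byzantine agent computes correctly, although its outgoing messages are falsified. If that twin is also corrupted, our guarantees still hold for the normal agents. Replacing it by a fictitious correct twin changes nothing that they receive. □

### C. Problem Statement

**Problem 1.** Design a TL and local inputs $u_i$ such that $e_i=s_i-s_0$ converges to zero exponentially for every $i\in\mathcal F$, every initial state, and all signals allowed by Assumptions 1–3. □

## IV. Main Results

### A. Distributed Resilient Estimation on the TL against Byzantine Edge Attacks

#### 1) The Necessary Topology and the Least Number of Edges

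By a *protocol* we mean any assignment of deterministic causal systems to the agents such that every finite interconnection of copies of them has a unique global solution. The systems may have any dimension and may know $\mathcal G$, $\mathcal Z$ and the time. The next result is the classical indistinguishability argument [9]–[11] in our setting.

**Theorem 1.** Suppose that $\mathcal G$ is not $\mathcal Z$-connected. For every protocol and every $L>0$, there is an admissible execution with a resting leader in which some follower has $\limsup_{t\to\infty}|e_i(t)|\ge L/2$.

**Proof.** Let $\partial Y\subseteq B\cup B'$ with $Y\neq\emptyset$. Take one copy of the agents in $Y$ and two copies $O$ and $O'$ of the remaining agents. The leader rests at $0$ in $O$ and at $L$ in $O'$. Both copies receive the messages sent by $Y$. An edge of $\partial Y$ delivers the message from $O'$ if it lies in $B$, and the message from $O$ otherwise.

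Then $(Y,O)$ is an execution under attack $B$, and $(Y,O')$ is an execution under attack $B'$. A follower in $Y$ has the same output in both, so one of its two errors has upper limit at least $L/2$. ∎

As in [1], edges added on the TL are *reliable*: they belong to no member of $\mathcal Z$. Call $U\subseteq\mathcal V_{np}$ *free* if it contains no deficient set. Freeness can be tested by maximum flows, by applying Lemma 1 with $\mathcal F\setminus U$ pinned.

**Algorithm 1** (TL topology configuration under $f$-total attacks).

1. Set $U=\emptyset$.
2. For each $i\in\mathcal V_{np}$ in turn, add $i$ to $U$ if $U\cup\{i\}$ is free.
3. Add an edge from the leader to each node of $\mathcal V_{np}\setminus U$.

**Theorem 2.** For the $f$-total family, Algorithm 1 makes $\mathcal G$ $\mathcal Z$-connected in polynomial time, with the least possible number of reliable edges.

**Proof.** The resulting graph has no deficient set. Conversely, consider any feasible augmentation. The non-pinned followers that receive no new edge must form a free set. It therefore suffices to show that all maximal free sets have the same size. This is the source location theorem of [14], and we include a short proof.

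Let $Y_1\ne Y_2$ be minimal deficient sets with a common node $v$. By minimality, $|\mathcal N(Y_1\cap Y_2)|\ge2f+1$. Since $|\mathcal N(\cdot)|$ is submodular, $|\mathcal N(Y_1\cup Y_2)|\le2f-1$. Hence $(Y_1\cup Y_2)\setminus\{v\}$ is deficient. The minimal deficient sets are thus the circuits of a matroid, and the free sets are its independent sets. ∎

#### 2) The Ratchet Algorithm on the TL

We first track an *increasing* leader signal $p_0$. Divide the real line into short cells, and label them periodically by the possible attacks. A twin moves only upward, and only when a neighbor reports a higher value. At the center of a cell it ignores the edges named by the label.

The attacker then cannot pull the highest twin through a cell that bears the true attack's label. The lowest twins, on the other hand, lose only the attacked edges and the edges of one label. By Definition 2, these cannot cut them off.

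To make this precise, fix $Z_0,\dots,Z_{M-1}\in\mathcal Z$ such that every member of $\mathcal Z$ is contained in one of them. The maximal members will do. Extend the list by $Z_{n+M}=Z_n$ for $n\in\mathbb Z$. For each edge define the gate
$$\chi_{ji}(y)=\min\bigl\{1,\ 4\operatorname{dist}\bigl(y,\{n\in\mathbb Z:(j,i)\in Z_n\}\bigr)\bigr\},$$
where the distance to the empty set is infinite. The gates have two properties.

- **(G1)** If $(j,i)\in Z_n$, then $\chi_{ji}(y)\le4|y-n|$.
- **(G2)** For every interval $I$ of length at most $1/2$, there is an $n$ such that $\chi_{ji}=1$ on $I$ for all $(j,i)\notin Z_n$.

Property (G2) holds because at most one integer is at distance less than $1/4$ from $I$.

Choose $w>0$, $\lambda\ge0$ and $K>0$, and put
$$\Phi(p)=\frac{p+e^{\lambda p}-1}{w},\qquad h(p)=\frac1{\Phi'(p)}=\frac{w}{1+\lambda e^{\lambda p}},\qquad \delta=\frac1{8N}.$$
The function $\Phi$ is increasing and convex, and it measures position in cells. The local cell width $h$ is nonincreasing and at most $w$.

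Twin $i$ broadcasts $p_i$, receives $p_{ji}$ on edge $(j,i)$, and runs
$$\dot p_i=K\max_{j\in\mathcal N_i}\ \chi_{ji}\bigl(\Phi(p_i)\bigr)\,\operatorname{sat}\!\left(\frac{\Phi(p_{ji})-\Phi(p_i)}{\delta}-1\right). \tag{2}$$
The right-hand side is time-invariant, locally Lipschitz and nondecreasing in every received value. It lies in $[0,K]$, so solutions are global. On unattacked edges we need only
$$|\Phi(p_{ji})-\Phi(p_j)|\le\delta,\qquad (j,i)\notin B. \tag{3}$$

**Lemma 3.** Let $\mathcal G$ be $\mathcal Z$-connected, let $B\in\mathcal Z$, and let (3) hold. Suppose that $p_0$ is Lipschitz with $0<c_1\le\dot p_0\le c_2$, and that $\kappa=K-Nc_2>0$. Put $\Delta=\max_i|p_i(0)-p_0(0)|$. Then, for every $i\in\mathcal F$:

1. If $\lambda=0$, then $-Nw/2\le p_i-p_0\le Mw$ for all $t\ge\Delta\max\{1/c_1,N/\kappa\}$.
2. If $\lambda>0$, then $|p_i-p_0|\le Ce^{-\lambda c_1t}$, where $C$ does not depend on the attack.

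**Proof.** Write $y_j=\Phi(p_j)$ for $j\in\mathcal V$.

*Step 1: No twin gets far ahead.* Fix $t\ge\Delta/c_1$. Since the labels have period $M$, there is an integer $n$ with
$$B\subseteq Z_n,\qquad y_0(t)\le n<y_0(t)+M.$$
On $[0,t]$ we have $y_0\le n$. Also $p_i(0)\le p_0(t)$ for all $i$, so $W=\max_{i\in\mathcal F}(y_i-n)$ satisfies $W(0)\le0$.

Consider a time in $[0,t]$ at which $W>0$, and let $i$ attain the maximum. On an unattacked edge $(j,i)$ we have $y_j\le y_i$, so its term in (2) vanishes by (3). On an attacked edge, the gate is at most $4W$ by (G1). Hence
$$\dot y_i\le4K\Phi'(p_i)W.$$
The factor $\Phi'(p_i)$ is bounded on $[0,t]$, so Lemma 2 gives $W(t)\le0$. Thus $y_i(t)-y_0(t)<M$ for all $i$. By convexity of $\Phi$,
$$p_i(t)-p_0(t)\le M\,h(p_0(t)),\qquad t\ge\Delta/c_1. \tag{4}$$

*Step 2: A lagging group is never stuck.* Define
$$D=\sum_{i\in\mathcal F}(p_0-p_i)^+,\qquad \beta=\frac N2\,h(p_0-w).$$
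We claim that
$$\dot D\le-\kappa\quad\text{whenever }D>\beta. \tag{5}$$

Fix a time at which $D>\beta$. Let $p_*$ be the least follower state, and let $y_*=\Phi(p_*)$. Then $p_0-p_*>h(p_0-w)/2$. Since $h\le w$ and $\Phi'\ge1/h(p_0-w)$ on $[p_0-w,p_0]$, it follows that $y_0-y_*>1/2$.

Consider the $N$ disjoint intervals
$$\bigl(y_*+3\delta(k-1),\ y_*+3\delta k\bigr],\qquad k=1,\dots,N.$$
They miss the lowest follower. They also miss the leader, because $3\delta N=3/8$. So one of them, say the $k$th, contains no $y_j$. Let
$$Y=\{i\in\mathcal F:\ y_i\le y_*+3\delta(k-1)\}.$$
This set is nonempty, and its values lie in an interval of length less than $1/2$. Moreover, $y_j-y_i>3\delta$ for all $i\in Y$ and $j\in\mathcal V\setminus Y$.

Take $n$ from (G2) for that interval. By $\mathcal Z$-connectivity, there is an edge
$$(j,i)\in\partial Y\setminus(B\cup Z_n).$$
Its gate equals $1$. By (3), $\Phi(p_{ji})-y_i>2\delta$, so its saturation also equals $1$. Hence $\dot p_i=K$, while $p_i<p_0$. The corresponding term of $D$ has derivative at most $c_2-K$. Every other term has derivative at most $c_2$, because no twin moves downward. This proves (5).

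*Step 3: Convergence.* If $\lambda=0$, then $h\equiv w$ and $\beta=Nw/2$. Since $D(0)\le N\Delta$, statement 1 follows from (4), (5) and Lemma 2.

If $\lambda>0$, then $h(p)\le(w/\lambda)e^{-\lambda p}$ and $p_0(t)\ge p_0(0)+c_1t$. Put $\mu=\lambda c_1$. Both $\beta(t)$ and the right-hand side of (4) are then at most $be^{-\mu t}$ for a constant $b$. Once $\mu be^{-\mu t}\le\kappa/2$, the function $D-be^{-\mu t}$ decreases at rate at least $\kappa/2$ whenever it is positive. It is therefore nonpositive after a finite time.

All rates in (2) lie in $[0,K]$. Hence this time, and the errors before it, are bounded independently of the attack. Statement 2 follows. ∎

A general leader signal is a difference of two increasing ones. Each twin therefore runs two copies of (2), with states $p_i$ and $q_i$. The leader's messages and the follower's estimate are
$$p_0=ct+r,\qquad q_0=ct-r,\qquad z_i=\tfrac12(p_i-q_i). \tag{6}$$
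Only the leader uses a clock on the TL.

**Theorem 3.** Let $\mathcal G$ be $\mathcal Z$-connected, let Assumption 2 hold, and suppose that $|\dot r|\le\nu$. Choose $c>\nu$ and $K>N(c+\nu)$. From any initial state, the TL (2), (6) satisfies $|\dot z_i|\le K/2$ and the following for all $i\in\mathcal F$.

1. Let $\lambda>0$, and let the unattacked edges be noise-free. Then
$$|z_i-r|\le Ce^{-\lambda(c-\nu)t},$$
where $C$ does not depend on the attack.
2. Let $\lambda=0$, and let the unattacked edges carry errors of size at most $w/(8N)$. Then
$$|z_i-r|\le\frac{(2M+N)w}{4}\quad\text{for}\quad t\ge\Delta\max\Bigl\{\frac1{c-\nu},\frac{N}{K-N(c+\nu)}\Bigr\},$$
where $\Delta$ is the largest initial error in the two copies.

**Proof.** Apply Lemma 3 to both copies with $c_1=c-\nu$ and $c_2=c+\nu$. Then use
$$2(z_i-r)=(p_i-p_0)-(q_i-q_0).$$
The rate bound follows from $\dot p_i,\dot q_i\in[0,K]$. ∎

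Assumption 1 allows $\dot r$ to grow linearly. A different encoding covers this case and needs no bound on the leader to be known.

**Corollary 1.** Let $\mathcal G$ be $\mathcal Z$-connected, and let Assumptions 1 and 2 hold with noise-free unattacked edges. Choose $K>2N$ and $\lambda>2$, and replace (6) by
$$p_0=\operatorname{arsinh}(e^t+r),\quad q_0=\operatorname{arsinh}(e^t-r),\quad z_i=\tfrac12(\sinh p_i-\sinh q_i). \tag{7}$$
Then each $z_i$ is locally Lipschitz, and $z_i-r\to0$ exponentially.

**Proof.** Both $r$ and $\dot r$ are $o(e^t)$. Hence $\dot p_0$ and $\dot q_0$ tend to $1$, and they lie in $[1/2,2]$ after some time. From that time on, Lemma 3 gives errors $O(e^{-\lambda t/2})$ in both copies. Since $\cosh p_0$ and $\cosh q_0$ are $O(e^t)$, the mean value theorem gives $z_i-r=O(e^{(1-\lambda/2)t})$. ∎

**Remark 2.** Under $f$-total attacks, let $Z_n$ consist of the edges leaving the $n$th $f$-element subset of $\mathcal F$. Then $M=\binom Nf$, and a twin can evaluate its gates from $N$, $f$ and the labels of its in-neighbors.

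The ratio of the error bound to the tolerated noise in Theorem 3 is $2N(2M+N)$. Under $f$-total attacks, relays are thus replaced by $O(f\log N)$ extra bits of message precision. Under $f$-local attacks, the list depends on the graph and may be exponentially long in $N$. We do not claim that this noise gain is optimal. □

**Remark 3.** Running through candidate fault sets in successive *rounds* is a known technique [12], [13]. Advancing only toward larger received values is the rule of logical clocks [17]. Here the candidates are laid out along the *state axis*. One number then holds both the estimate and the candidate under test, and no schedule is needed.

There is no conflict with the necessity results in [3], [4] and [6]–[8]. Those concern MSR rules, or rules that never leave the convex hull of the normal values. A ratchet may overshoot by $M$ cells, and this allowance is arbitrarily small. □

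#### 3) Twin Layers with One Scalar

If the followers share the leader's clock, one copy of (2) with $z_i=p_i-ct$ already suffices. The classical format uses no clock at all. We call
$$\dot z_i=g_i\bigl(z_i,(z_{ji})_{j\in\mathcal N_i}\bigr),\qquad z_0=r, \tag{8}$$
a *plain layer* if each $g_i$ is locally Lipschitz and nondecreasing in every received value. Here $z_{ji}=z_j$ on unattacked edges. Trimmed-mean, median and clipped rules are examples. The functions $g_i$ may depend on $\mathcal G$ and $\mathcal Z$.

**Theorem 4.** There is a digraph that is $\mathcal Z$-connected for the 2-local family and has the following property. For no plain layer is there a constant $\bar e$ such that
$$\limsup_{t\to\infty}|z_i-r|\le\bar e \tag{9}$$
for all followers, all constant $r$, all initial states and all admissible attacks.

**Proof.** *The graph.* Take eight pinned followers $A=\{a_1,\dots,a_4,b_1,\dots,b_4\}$ that listen only to the leader. Add two non-pinned followers with
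$$\mathcal N_1=\{a_1,\dots,a_4,2\},\qquad \mathcal N_2=\{b_1,\dots,b_4,1\}.$$
Define
$$S_1=\{a_1,a_2,b_1,b_2\},\qquad S_2=\{a_2,a_4,b_2,b_4\},$$
$$S_3=\{a_1,a_3,b_3,b_4\},\qquad S_4=\{a_3,a_4,b_1,b_3\}.$$
For each triple in $A$ that lies in no $S_k$, add a pinned follower that also listens to this triple and has no outgoing edge. Each $S_k$ is 2-local.

We check $\mathcal Z$-connectivity. Edges from the leader are never attacked, so only $Y\subseteq\{1,2\}$ matters. A single node has five in-neighbors, and two 2-local sets cover at most four of them.

For $Y=\{1,2\}$, a violation would split $A$ into two 2-local sets of size four. Let $S$ be one of them. Each of its four triples lies in some $S_k$. If two lie in the same $S_k$, then $S=S_k$. Otherwise the four triples lie in four different sets, which forces $|S_1\cap S_3|\ge2$, and this is false. So both parts are among the $S_k$. This is impossible, since any two of the $S_k$ intersect.

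*Four scenarios.* Suppose that (9) holds, and fix $L>\bar e$. For constant $r$, each $a\in A$ runs a scalar autonomous equation whose solutions are bounded. It therefore has an equilibrium $\zeta_a^\pm$ within $\bar e$ of $r=\pm L$, and $\zeta_a^-<\zeta_a^+$.

- In scenario $k\in\{1,2\}$, $r=-L$ and each $a\in A$ rests at $\zeta_a^-$. The agents in $S_k$ are Byzantine and send $\zeta_a^+$.
- In scenario $l\in\{3,4\}$, $r=L$ and each $a\in A$ rests at $\zeta_a^+$. The agents in $S_l$ are Byzantine and send $\zeta_a^-$.

In each scenario $k=1,\dots,4$, the pair $(z_1,z_2)$ follows a planar vector field $(G_k,H_k)$ to which Kamke's principle applies.

For $k\in\{1,2\}$ and $l\in\{3,4\}$, an agent in $S_k\cup S_l$ sends at least as large a value in scenario $k$ as in scenario $l$. The unions $S_1\cup S_4$ and $S_2\cup S_3$ contain all the $a$'s. The unions $S_1\cup S_3$ and $S_2\cup S_4$ contain all the $b$'s. Hence
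$$G_1\ge G_4,\qquad G_2\ge G_3,\qquad H_1\ge H_3,\qquad H_2\ge H_4. \tag{10}$$

Let $\Omega=\{(z_1,z_2):z_1z_2\le0\}$. Suppose that $G_k,H_k\ge0$ at a point of $\Omega$ for some $k\in\{1,2\}$. The solution from that point keeps one coordinate nonnegative, contrary to (9). A symmetric argument applies to scenarios 3 and 4. So on $\Omega$,
$$\min\{G_k,H_k\}<0\quad(k=1,2),\qquad \max\{G_l,H_l\}>0\quad(l=3,4). \tag{11}$$

*The contradiction.* At each point of $\Omega$, (10) and (11) give
$$G_1<0\Rightarrow G_4<0\Rightarrow H_4>0\Rightarrow H_2>0\Rightarrow G_2<0\Rightarrow G_3<0\Rightarrow H_3>0\Rightarrow H_1>0,$$
$$H_1<0\Rightarrow H_3<0\Rightarrow G_3>0\Rightarrow G_2>0\Rightarrow H_2<0\Rightarrow H_4<0\Rightarrow G_4>0\Rightarrow G_1>0.$$
Thus $\{G_1<0<H_1\}$ and $\{H_1<0<G_1\}$ are disjoint open sets that cover $\Omega$. Since $\Omega$ is connected, one of them contains it.

In the first case, the quadrant $z_1\le0\le z_2$ is forward invariant in scenario 1. In the second case, the quadrant $z_2\le0\le z_1$ is. Either way, the solution from the origin keeps a nonnegative coordinate while $r=-L$. This contradicts (9). ∎

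Against one Byzantine agent, a plain layer does reach the limit. It uses only relative values and discards no message. Consider
$$\dot z_i=\begin{cases}K\operatorname{clip}\bigl((r-z_i)/\varepsilon,\,1\bigr),& i\in\mathcal V_p,\\[3pt] K\sum_{j\in\mathcal N_i}a_{ij}\operatorname{clip}\bigl((z_{ji}-z_i)/\varepsilon,\,\ell_{ij}\bigr),& i\in\mathcal V_{np}.\end{cases} \tag{12}$$
Clipping is a known defense [18]. We take the weights and thresholds from the convex embeddings of [19] and [20].

**Theorem 5.** Let $\mathcal G$ be $\mathcal Z$-connected for the 1-total family, let Assumption 2 hold, and let $|\dot r|\le\nu$. There are $a_{ij}>0$, $\ell_{ij}\ge0$ and $\gamma>0$, depending only on $\mathcal G$, with the following property. For every $\varepsilon>0$ and $K>\nu/\gamma$, each solution of (12) satisfies $|z_i-r|\le2\varepsilon$ for all $i\in\mathcal F$ after a finite time.

**Proof.** *The embedding.* Place the pinned followers at points $\xi_i$ of a planar disk of diameter $1$, with no three collinear. Given weights with $\sum_ja_{ij}=1$, place the other followers by solving
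$$\xi_i=\sum_{j\in\mathcal N_i}a_{ij}\xi_j,\qquad i\in\mathcal V_{np}.$$
Suppose that the weights are nonnegative and every follower is reachable from $\mathcal V_p$ along edges of positive weight. Then this system is nonsingular, and its solution lies in the disk.

Fix $i\in\mathcal V_{np}$. Take the three paths of Lemma 1, shortened so that only their first nodes are pinned. Delete $i$ from them, and extend what remains to a spanning forest of $\mathcal F$ rooted at $\mathcal V_p$. Put weight $1$ on the forest edges and $0$ elsewhere. The three predecessors of $i$ on the paths then lie at three distinct pinned points.

The signed area of their triangle is therefore a rational function of the weights that is not identically zero. There are finitely many $i$, so we can choose positive weights for which none of these areas vanishes.

Set $\ell_{ij}=\|\xi_i-\xi_j\|$ for all $i,j\in\mathcal F$. The in-neighbors of each $i\in\mathcal V_{np}$ are not collinear, so the triangle inequality is strict. Hence there is $\gamma\in(0,1]$ such that
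$$\sum_{j\in\mathcal N_i}a_{ij}\ell_{jb}\ge\ell_{ib}+\gamma,\qquad i\in\mathcal V_{np},\ b\in\mathcal F. \tag{13}$$

*Convergence.* Let $b$ be the Byzantine agent, or any follower if there is none. Define
$$W=\max_{i\in\mathcal F}\,(z_i-r+\varepsilon\ell_{ib})-2\varepsilon.$$
Suppose that $W>0$ and that $i$ attains the maximum. If $i$ is pinned, then $z_i-r>\varepsilon$, so $\dot z_i=-K$.

If $i$ is not pinned, the clipped term of each in-neighbor $j$ is at most $\ell_{ib}-\ell_{jb}$. For $j\ne b$, this follows from $(z_j-z_i)/\varepsilon\le\ell_{ib}-\ell_{jb}$ and $|\ell_{ib}-\ell_{jb}|\le\ell_{ij}$. For $j=b$, the bound is the clipping threshold itself. By (13), $\dot z_i\le-K\gamma$.

In both cases $\dot W\le\nu-K\gamma<0$. Lemma 2 gives $z_i-r\le2\varepsilon$ after a finite time. The lower bound follows because (12) is odd. ∎

### B. Decentralized Controller on the CPL against Byzantine Node Attacks

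We use a funnel controller of the type developed in [15]. Fix $\omega>0$ and set
$$\sigma_i=s_i+v_i-z_i,\qquad \rho_i=(1+|\sigma_i(0)|)e^{-\omega t},\qquad \eta_i=\sigma_i/\rho_i,$$
$$\theta_i=\frac1{1-\eta_i^2},\qquad u_i=\theta_i\cos(\theta_i)\,\eta_i. \tag{14}$$

**Theorem 6.** Under Assumptions 1–3 with noise-free unattacked edges, Problem 1 is solvable if and only if $\mathcal G$ is $\mathcal Z$-connected. In that case it is solved by the TL of Corollary 1 and the controllers (14), and each $u_i$ is continuous.

If $s_0$ and $v_0$ are bounded, the TL of Theorem 3 with $\lambda>0$ may be used instead. Each $u_i$ is then also bounded.

**Proof.** Necessity is Theorem 1. For sufficiency, drop the index $i$. Let $[0,T)$ be the maximal interval on which the solution exists with $|\eta|<1$. On this interval,
$$\dot s=-s+z+\sigma,\qquad \rho\dot\eta=d+m\,\theta\cos(\theta)\,\eta,$$
where
$$d=\alpha_ss+(1+\alpha_v)v+\psi-\dot z+\omega\sigma.$$

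Take any finite $T'\le T$. On $[0,T')$ the signals $z$, $\dot z$ and $\sigma$ are bounded, and hence so are $s$ and $v$. Thus $|d|\le\bar d$ there for some $\bar d$. Choose
$$\theta^*>\max\{2,\ \theta(0),\ 2\bar d/\underline m\}\quad\text{with}\quad\cos\theta^*=-\operatorname{sign}m,$$
and let $\eta^*=\sqrt{1-1/\theta^*}$. Then $\underline m\,\theta^*\eta^*>\bar d$, so $\eta\dot\eta<0$ whenever $|\eta|$ is close to $\eta^*$. Since $|\eta(0)|<\eta^*$, we obtain $|\eta|\le\eta^*$ on $[0,T')$.

If $T$ were finite, taking $T'=T$ would confine the solution to a compact subset of its domain, contrary to maximality. Hence $T=\infty$, $u$ is continuous, and $|\sigma|<\rho$ for all $t$.

The output error satisfies
$$\dot e=-e+\sigma+(z-r).$$
Both inputs decay exponentially, so $e$ does too.

Finally, suppose that $s_0$ and $v_0$ are bounded and that (6) is used. Then $z$ and $\dot z$ are bounded on $[0,\infty)$. So $\bar d$ and $\theta^*$ can be chosen independently of $T'$, and $|u|\le\theta^*$. ∎

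**Remark 4.** Theorems 2 and 6 show that, under $f$-total attacks, the edge count of Algorithm 1 is optimal over all protocols. More memory, longer messages and relays cannot save a single edge. □

## V. Numerical Example

We evaluate the above guarantees on a family of sparse graphs. The figures below come from the theorems and involve no simulation.

Let $f\ge1$, and arrange the followers in $J\ge2$ levels of $2f+1$ agents. Each level is a complete digraph, and the first level is pinned. The $k$th agent of each level also sends to the $k$th agent of the next, which forms $2f+1$ lanes.

Each non-pinned follower has only one in-neighbor in an earlier level. Suppose that all non-pinned followers start at a common value. A one-hop MSR rule then discards every differing value from the first level, so these followers never move, even without an attack.

Making the graph strongly $(2f+1)$-robust takes at least $2f(J-1)$ new edges. Indeed, if two agents of a non-pinned level receive no new edge, each has only $2f$ in-neighbors outside the pair. In contrast, the lanes supply the paths of Lemma 1. Under $f$-total attacks, Algorithm 1 therefore adds no edge.

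Take $f=1$ and $J=2$, so that $N=M=6$. Let $\nu=1$, $c=2$, $K=20$ and $w=0.01$.

- With $\lambda=0$, the TL tolerates message errors of $2\times10^{-4}$ and achieves $|z_i-r|\le0.045$ for $t\ge3\Delta$.
- With $\lambda=1$ and noise-free unattacked edges, the estimation error is $O(e^{-t})$.

For $f=1$ and any $J$, the graph is also $\mathcal Z$-connected for the 1-local family. To see this, take a nonempty $Y\subseteq\mathcal V_{np}$ and the first level that meets it. Within that level and the preceding one, $\mathcal N(Y)$ meets all three lanes. Any two agents in different lanes of these two levels have a common out-neighbor. So a 1-local set meets at most one lane there, and two such sets cannot cover $\mathcal N(Y)$.

An entire lane is 1-local. Theorem 6 thus gives exact tracking by all followers even when a whole lane, one third of the followers, is Byzantine.

## VI. Conclusion

We have shown that a twin layer with two scalars per follower and one-hop communication solves resilient leader following on every fixed digraph where any protocol can, for fixed attacks from a known family. Small, controlled overshoots take the place of graph robustness and relays, at a cost in message precision. Plain one-scalar layers reach the same limit, to any prescribed accuracy, against one Byzantine agent, but they cannot do so under 2-local attacks.

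Two questions remain open. The first is whether plain layers reach the limit under $f$-total attacks with $f\ge2$. The second is whether, for the $f$-total family, a time-invariant monotone layer of constant dimension can have a noise gain polynomial in both $N$ and $f$.

## References

[1] X. Gong, Y. Liang, Y. Cui, S. Liang, and T. Huang, "Resilient output consensus control of heterogeneous multi-agent systems against Byzantine attacks: A twin layer approach," arXiv:2303.15299, 2023.

[2] L. Lamport, R. Shostak, and M. Pease, "The Byzantine generals problem," *ACM Trans. Program. Lang. Syst.*, vol. 4, 1982.

[3] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[4] N. H. Vaidya, L. Tseng, and G. Liang, "Iterative approximate Byzantine consensus in arbitrary directed graphs," in *Proc. ACM PODC*, 2012.

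[5] J. Usevitch and D. Panagou, "Resilient leader-follower consensus to arbitrary reference values in time-varying graphs," arXiv:1906.09096, 2019.

[6] L. Su and N. H. Vaidya, "Reaching approximate Byzantine consensus with multi-hop communication," arXiv:1411.5282, 2014.

[7] L. Yuan and H. Ishii, "Reaching resilient leader-follower consensus in time-varying networks via multi-hop relays," arXiv:2411.09954, 2024.

[8] L. Yuan and H. Ishii, "Dynamic leader-follower consensus with adversaries: A multi-hop relay approach," arXiv:2511.19327, 2025.

[9] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, vol. 3, 1982.

[10] M. V. N. A. Kumar, P. R. Goundan, K. Srinathan, and C. Pandu Rangan, "On perfectly secure communication over arbitrary networks," in *Proc. ACM PODC*, 2002.

[11] A. Pagourtzis, G. Panagiotakos, and D. Sakavalas, "Reliable broadcast with respect to topology knowledge," *Distrib. Comput.*, vol. 30, 2017.

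[12] L. Tseng and N. H. Vaidya, "Exact Byzantine consensus in directed graphs," arXiv:1208.5075, 2012.

[13] Y. Hitron and M. Parter, "Broadcast CONGEST algorithms against adversarial edges," in *Proc. DISC*, 2021.

[14] H. Nagamochi, T. Ishii, and H. Ito, "Minimum cost source location problem with vertex-connectivity requirements in digraphs," *Inf. Process. Lett.*, vol. 80, 2001.

[15] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control of nonlinear systems," *Math. Control Signals Syst.*, vol. 33, 2021.

[16] H. L. Smith, *Monotone Dynamical Systems*. Amer. Math. Soc., 1995.

[17] L. Lamport, "Time, clocks, and the ordering of events in a distributed system," *Commun. ACM*, vol. 21, 1978.

[18] L. He, S. P. Karimireddy, and M. Jaggi, "Byzantine-robust decentralized learning via ClippedGossip," arXiv:2202.01545, 2022.

[19] N. Linial, L. Lovász, and A. Wigderson, "Rubber bands, convex embeddings and graph connectivity," *Combinatorica*, vol. 8, 1988.

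[20] J. Cheriyan and J. H. Reif, "Directed $s$–$t$ numberings, rubber bands, and testing digraph $k$-vertex connectivity," *Combinatorica*, vol. 14, 1994.
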